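# Convergence of the Euler Hessian for Partially Observed Diffusions with Superlinear Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article we ask whether the Hessian of the log-likelihood of an Euler-discretized, partially observed diffusion converges when the drift is superlinear, so that the moments of the scheme explode. For a class of polynomial drifts with additive noise, we prove that all parameter derivatives of the log-likelihood converge at first order in the step size, outside a set of parameters of Hausdorff codimension at least one. The scheme is not modified in any way. For elliptic models there are no exceptional parameters if the superlinear coordinates are observed. In general the codimension is sharp: for the FitzHugh–Nagumo model observed through its recovery variable, the Euler Hessian diverges doubly exponentially on a hyperplane, although the likelihood converges everywhere. The main tool is a bound on derivatives of integrals over real algebraic families, which is singly exponential in the dimension and independent of the coefficients.

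## 1 Introduction

Diffusions with a polynomial restoring force are standard models in neuroscience and physics. We consider those of the form

$$dX_t=a_\theta(X_t)\,dt+\sigma_\theta\,dW_t,\qquad X_0=x_\star\in\mathbb R^d,\tag{1.1}$$

observed with error at times $1,\dots,n$. The likelihood $p_\theta$ is intractable, and it is usually replaced by the likelihood $p^l_\theta$ of the Euler scheme with step $\Delta_l=2^{-l}$. Chada, Jasra and Yu [3], extending the work of Heng, Houssineau and Jasra [6] on the score, estimate $\mathfrak H_\theta=-\nabla_\theta^2\log p_\theta$ without bias by randomizing over $l$ as in [15]. Their construction rests on the limit

$$\mathfrak H^l_\theta:=-\nabla^2_\theta\log p^l_\theta\longrightarrow\mathfrak H_\theta.\tag{1.2}$$

They prove (1.2), with rate $\Delta_l^{1/2}$, for bounded Lipschitz coefficients and observation densities bounded away from zero. Their last numerical example, however, is the FitzHugh–Nagumo (FHN) model, whose drift is cubic. Does the limit (1.2) exist for such models?

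There is reason for doubt. Hutzenthaler, Jentzen and Kloeden [9] showed that the moments of the Euler scheme diverge for superlinear drifts, because rare paths grow doubly exponentially. Huang et al. [7] encountered such paths in particle approximations of the likelihood. Known positive results avoid these paths: one tames the drift [10], discards the paths, as in Milstein and Tretyakov [14] and recently Johnston [11], or shows that a Monte Carlo sample eventually misses them [8]. For parameter derivatives of the unmodified scheme, Giles [5] proves convergence when the coefficients have bounded derivatives. None of these results decides (1.2). The exploding paths change $p^l_\theta$ very little, since the observation density is bounded. Their derivatives in $\theta$, on the other hand, are far too large to be offset by their probability.

In this work we answer the question in three parts.

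1. The limit (1.2) holds with rate $\Delta_l$, as does its analogue for derivatives of every order, outside a set of parameters of Hausdorff codimension at least one (Theorem 2.1). The observation may be any polynomial function of the state, and the noise may be degenerate.
2. If the noise is elliptic and the superlinear coordinates are observed, there are no exceptional parameters (Theorem 2.2). This covers the FHN model with the observation scheme of [3].
3. For the same model observed through its recovery variable, the Euler Hessian diverges doubly exponentially on a hyperplane (Theorem 4.1). Thus the first result is sharp.

To our knowledge, these are the first results on parameter derivatives of the unmodified Euler likelihood under superlinear drift. By the third result, no moment bound valid at every $\theta$ can prove the first. We use real algebraic geometry instead. The Euler path is a polynomial of exponentially large degree in the noise, but it is defined by $O(1/\Delta_l)$ equations of bounded degree. We show that, for most $\theta$, differentiating an integral over such a variety costs only a factor $C^{1/\Delta_l}$, together with an arbitrarily small power of the explosion probability. That probability is at most $\exp(-c\Delta_l^{-\alpha})$ with $\alpha>1$, which is small enough.

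Our argument borrows several ideas. Bounding derivatives by selecting a curve is part of the proof of the Yomdin–Gromov lemma; see Binyamini and Novikov [1]. Lengths of critical curves were bounded by D'Acunto and Kurdyka [4]. Our covering argument is Vitushkin's; see [17]. The use of auxiliary variables with Bézout's inequality goes back to Strassen [16]. What we need beyond these is a bound on integrals that is singly exponential in the dimension, and we prove it in full.

### 1.1 Outline

Section 2 presents the model and the convergence theorems. Section 3 states two propositions and deduces Theorem 2.1 from them. Section 4 treats the FHN model, and Section 5 is a summary. The remaining proofs are in the appendices.

## 2 Model

### 2.1 Notation

The parameter space $\Theta\subseteq\mathbb R^{d_\theta}$ is open. For a multi-index $\beta$, the symbol $\partial^\beta$ denotes a derivative in $\theta$. We write $|\cdot|$ for the Euclidean or operator norm, $A^*$ for a transpose, $\|\cdot\|_b$ for the $L^b$ norm of a random variable, and $\psi(y;\mu,R)$ for the Gaussian density. Constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend on the model, the data, the order of differentiation and a compact set $K\subset\Theta$, but not on $l$ or on $\theta\in K$.

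### 2.2 Diffusion Process

Let $X$ solve (1.1), with $W$ a standard $d$-dimensional Brownian motion. Given $X$, the observations are independent, with $Y_t\sim\mathcal N(h_\theta(X_t),R_\theta)$ for $t=1,\dots,n$. For data $y_{1:n}$, set

$$\varphi_\theta(x_{1:n})=\prod_{t=1}^n\psi(y_t;h_\theta(x_t),R_\theta),\qquad p_\theta=\mathbb E[\varphi_\theta(X_{1:n})].$$

We make two assumptions.

> **(P1)** The entries of $a_\theta(x)$, $h_\theta(x)$, $\sigma_\theta$ and $R_\theta$ are polynomials in $(\theta,x)$, and $R_\theta$ is positive definite on $\Theta$.
>
> **(P2)** The state splits as $x=(u,v)$, where $v$ may be absent, and $a_\theta(x)=f_\theta(u)+A_\theta x$. Here $f_\theta$ has degree at most $q\ge2$ in $u$, and $A_\theta$ is a matrix. Write $f^u_\theta$ for the $u$-component of $f_\theta$. For each compact $K\subset\Theta$ there are $c,C>0$ such that, for all $\theta\in K$ and all $x,z\in\mathbb R^d$,
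> $$\langle z,\nabla a_\theta(x)z\rangle\le C|z|^2,\qquad \langle u,f^u_\theta(u)\rangle\le C-c|u|^{q+1}.$$

Examples include the double-well diffusion, the FHN model, and finite networks of either with linear coupling. Throughout, $\alpha=1+1/q$.

### 2.3 Time-Discretization

Write $\Delta=\Delta_l$ and $N=n/\Delta$. Let $\xi_k=(W_{(k+1)\Delta}-W_{k\Delta})/\sqrt\Delta$, so that $\xi=(\xi_0,\dots,\xi_{N-1})$ is a standard Gaussian vector in $\mathbb R^{Nd}$. The Euler scheme $\tilde x_k=(\tilde u_k,\tilde v_k)$ is

$$\tilde x_{k+1}=\tilde x_k+\Delta a_\theta(\tilde x_k)+\sqrt\Delta\,\sigma_\theta\xi_k,\qquad \tilde x_0=x_\star.\tag{2.1}$$

Set $\varphi^l_\theta=\varphi_\theta(\tilde x_{1/\Delta},\dots,\tilde x_{n/\Delta})$ and $p^l_\theta=\mathbb E[\varphi^l_\theta]$. The path is a polynomial in $(\theta,\xi)$, so each $p^l_\theta$ is positive and smooth in $\theta$. It therefore suffices to prove our estimates for large $l$.

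Suppose for a moment that $\sigma$ is invertible and free of $\theta$. The functions $G^l_\theta$ and $H^l_\theta$ of [3], with $b_\theta=\sigma^{-1}a_\theta$, are then the gradient and Hessian of the joint log-density of the Euler path and the data. By Louis' identity [12], the matrix $\mathfrak H^l_\theta$ in (1.2) is exactly the Euler Hessian of [3].

**Theorem 2.1.** *Assume (P1–2). There is a set $\mathcal E\subset\Theta$ of Hausdorff dimension at most $d_\theta-1$, not depending on the data, such that for every $\theta\notin\mathcal E$ and every $\beta$,*

$$\partial^\beta\log p^l_\theta=\partial^\beta\log p_\theta+O(\Delta_l).\tag{2.2}$$

*In particular, $\mathfrak H^l_\theta=\mathfrak H_\theta+O(\Delta_l)$ for Lebesgue-almost every $\theta$. Moreover, for each compact $K\subset\Theta$ and each $r\ge1$, there are sets $B_l$ of Lebesgue measure at most $C\exp(-c\Delta_l^{-\alpha})$ such that (2.2) holds uniformly over $\theta\in K\setminus B_l$ and $|\beta|\le r$.*

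**Theorem 2.2.** *Assume (P1–2). Suppose also that $\sigma_\theta$ is invertible on $\Theta$ and that $|u|\le C(1+|h_\theta(x)|)$, locally uniformly in $\theta$. Then (2.2) holds for every $\beta$, uniformly on compact subsets of $\Theta$.*

Theorem 2.1 is proved in Section 3.3 and Theorem 2.2 in Appendix C.

## 3 Analysis

### 3.1 Strategy

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. We split $p^l_\theta=p^{l,0}_\theta+p^{l,1}_\theta$, where

$$p^{l,0}_\theta=\mathbb E\big[\varphi^l_\theta\,\chi(\Delta^\alpha|\xi|^2)\big],\qquad p^{l,1}_\theta=\mathbb E\big[\varphi^l_\theta\,\{1-\chi(\Delta^\alpha|\xi|^2)\}\big].$$

The cutoff acts on the noise and does not depend on $\theta$. Since $\alpha>1$,

$$\mathbb P(|\xi|^2\ge\Delta^{-\alpha})\le 2^{Nd/2}e^{-\Delta^{-\alpha}/4}\le Ce^{-c\Delta^{-\alpha}}.\tag{3.1}$$

The first part behaves as it would for a Lipschitz drift. The proof of this is in Appendix A.

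**Proposition 3.1.** *Assume (P1–2). Then $p_\theta$ is smooth in $\theta$, and for each compact $K\subset\Theta$ and each $\beta$,*

$$\sup_{\theta\in K}|\partial^\beta p^{l,0}_\theta-\partial^\beta p_\theta|\le C\Delta.$$

With (3.1), this shows that the likelihood itself converges locally uniformly, at rate $\Delta$, on all of $\Theta$. As $p_\theta>0$, both theorems reduce to showing that the derivatives of $p^{l,1}_\theta$ are $O(\Delta)$.

### 3.2 Integrals over Algebraic Families

A *regular family* in $\mathbb R^m$ is a polynomial map $\Psi:\mathbb R^{d_\theta}\times\mathbb R^m\to\mathbb R^\nu$, with $\nu<m$, whose Jacobian $D_z\Psi$ has rank $\nu$ at every zero of $\Psi$. Its fibres $M_\theta=\{z:\Psi(\theta,z)=0\}$ are closed submanifolds of dimension $m-\nu$. We give them an orientation that is continuous in $(\theta,z)$.

Let $Q=(0,1)^{d_\theta}$ and let $U\subseteq Q$ be open. Consider an $(m-\nu)$-form $\omega=\sum_I\omega_I(\theta,z)\,dz_I$ with coefficients smooth on $U\times\mathbb R^m$. We call $\omega$ *admissible on $U$* if every zero $(\theta,z)$ of $\Psi$ in the support of $\omega$ has $z\in[-1,1]^m$. Let $\|\omega\|_{C^r}$ be the supremum over $U\times[-1,1]^m$ of all partial derivatives, in $(\theta,z)$ and of order at most $r$, of all the $\omega_I$.

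**Proposition 3.2.** *For all integers $\delta\ge1$ and $r\ge0$ there is $C=C(d_\theta,\delta,r)$ with the following property. Let $\Psi$ be a regular family in $\mathbb R^m$ of degree at most $\delta$, and let $\varepsilon\in(0,1)$. There is a union $B$ of at most $C^m\varepsilon^{1-d_\theta}$ closed cubes of side $\varepsilon$ such that, for every open $U\subseteq Q$ and every $\omega$ admissible on $U$,*

$$\Big|\partial^\beta\int_{M_\theta}\omega\Big|\le C^m\varepsilon^{-r}\|\omega\|_{C^r},\qquad \theta\in U\setminus B,\quad|\beta|\le r.$$

The proof is in Appendix B. The constant does not depend on the coefficients of $\Psi$. We may therefore rescale a doubly exponentially large path into the unit cube at no cost.

### 3.3 Proof of Theorem 2.1

Fix $r\ge1$ and an open cube whose closure lies in $\Theta$. After an affine change of parameter, this cube is $Q$.

*Step 1: decomposition into shells.* Let $o=(h_\theta(\tilde x_{t/\Delta}))_{t\le n}$ and $s=|\xi|^2+|o|^2$. For $j\ge0$, put

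$$L_j=2^j\Delta^{-\alpha},\qquad \kappa_j(s)=\chi(s/L_j)-\chi(2s/L_j).$$

The function $\kappa_j$ is supported in $[L_j/2,2L_j]$, and $\sum_{j\ge0}\kappa_j(s)=1$ for $s\ge\Delta^{-\alpha}$. Hence $p^{l,1}_\theta=\sum_jF_{l,j}(\theta)$, where

$$F_{l,j}(\theta)=\mathbb E\big[\varphi^l_\theta\{1-\chi(\Delta^\alpha|\xi|^2)\}\kappa_j(s)\big].$$

For fixed $l$, the $\theta$-derivatives of the partial sums of the integrands are bounded by a fixed polynomial in $|\xi|$. By dominated convergence, the series may be differentiated term by term.

*Step 2: each shell is an algebraic integral.* Write $L=L_j$. Choose $\varrho\ge1$ so large that $\max_k|\tilde x_k|\le\varrho$ whenever $\theta\in\overline Q$ and $|\xi|^2\le2L$. Use the coordinates

$$z=(\xi',x',o')=\big(\xi/\sqrt{2L},\ \tilde x_{1:N}/\varrho,\ o/\sqrt{2L}\big)\in\mathbb R^m,\qquad m\le C/\Delta.$$

Let $\Psi$ consist of the recursion (2.1) and the definition of $o$, written in these coordinates. Its degree is bounded independently of $l$ and $j$. Its Jacobian in $(x',o')$ is triangular and invertible. So $\Psi$ is a regular family, whose fibres are graphs over $\xi'$, and it does not involve the data.

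We have $F_{l,j}(\theta)=\int_{M_\theta}\omega$, where

$$\omega=\Big(\frac{L}{\pi}\Big)^{Nd/2}e^{-|\xi|^2/2}\prod_{t=1}^n\psi(y_t;o_t,R_\theta)\,\{1-\chi(\Delta^\alpha|\xi|^2)\}\,\kappa_j(s)\,d\xi'.$$

Here $\xi$, $o$ and $s$ are regarded as functions of $z$. This form is admissible on $Q$.

The product of the observation densities, and each of its derivatives in $(\theta,o)$, is at most $Ce^{-c_0|o|^2}$. The constant $c_0\in(0,1/2]$ can be chosen independently of the data. Since $s\ge L/2$ on the support of $\omega$,

$$\|\omega\|_{C^r}\le (CL)^{C/\Delta}e^{-c_0L/2}.$$

Now $1/\Delta\le L^{1/\alpha}$ and $\alpha>1$, so both $(CL)^{C/\Delta}$ and $C^m$ are $e^{o(L)}$. Apply Proposition 3.2 with $\varepsilon_{l,j}=e^{-c_0L/(8r)}$. We obtain

$$|\partial^\beta F_{l,j}(\theta)|\le Ce^{-c_0L_j/8},\qquad|\beta|\le r,$$

outside at most $C^{1/\Delta}\varepsilon_{l,j}^{1-d_\theta}$ cubes of side $\varepsilon_{l,j}$. These cubes do not depend on the data.

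*Step 3: the exceptional set.* Let $B_l$ be the union of these cubes over $j$. On $Q\setminus B_l$ we have $|\partial^\beta p^{l,1}_\theta|\le Ce^{-c\Delta^{-\alpha}}$. Together with Proposition 3.1, this gives (2.2) uniformly on $Q\setminus B_l$.

For $\gamma>d_\theta-1$, the sum of the $\gamma$-th powers of the sides of the cubes forming $B_l$ is at most

$$\sum_{j\ge0}C^{1/\Delta}\varepsilon_{l,j}^{\gamma+1-d_\theta}\le C_\gamma\exp(-c_\gamma\Delta_l^{-\alpha}).$$

Taking $\gamma=d_\theta$ bounds the Lebesgue measure of $B_l$. The right side is summable in $l$, so $\limsup_lB_l$ has zero $\gamma$-dimensional Hausdorff measure for every $\gamma>d_\theta-1$.

Let $\mathcal E$ be the union of the sets $Q\cap\limsup_lB_l$ over all $r$ and over countably many cubes $Q$ covering $\Theta$. A compact $K$ is covered by finitely many such cubes, which gives the last assertion. ∎

## 4 FitzHugh–Nagumo Model

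Consider the model of [3], with independent noises and $\sigma_1,\sigma_2>0$:

$$du_t=\theta_1(u_t-u_t^3-v_t)\,dt+\sigma_1dW^{(1)}_t,\qquad dv_t=(\theta_2u_t-v_t+\theta_3)\,dt+\sigma_2dW^{(2)}_t.$$

The observation covariance is $\theta_4I$, and $\Theta=\{\theta\in\mathbb R^4:\theta_1>0,\ \theta_4>0\}$. Assumptions (P1–2) hold with $q=3$.

If both coordinates are observed, as in [3], or if only the voltage $u$ is observed, then Theorem 2.2 applies. The Euler Hessian converges at first order for every $\theta$.

Now suppose that only the recovery variable $v$ is observed, and take $n=1$. When $\theta_2=0$, the observation $Y_1$ is Gaussian, with mean and variance

$$\mu=\theta_3+(v_\star-\theta_3)e^{-1},\qquad \varsigma^2=\theta_4+\tfrac12\sigma_2^2(1-e^{-2}).$$

**Theorem 4.1.** *Let $n=1$ and $h_\theta(u,v)=v$. For every $\theta\in\Theta$ with $\theta_2=0$, there are numbers $m_l$, with $m_l\ge\exp(3^{1/\Delta_l})$ for large $l$, such that for every $y_1$,*

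$$\mathfrak H^{l,(22)}_\theta=\Big(\frac1{\varsigma^2}-\frac{(y_1-\mu)^2}{\varsigma^4}+o(1)\Big)m_l.$$

The proof is in Appendix D. The Euler Hessian entry thus tends to $+\infty$ if $|y_1-\mu|<\varsigma$, and to $-\infty$ if $|y_1-\mu|>\varsigma$. The true Hessian is finite, and $p^l_\theta\to p_\theta$.

Any set $\mathcal E$ for which Theorem 2.1 holds must therefore contain $\Theta\cap\{\theta_2=0\}$, which has dimension $d_\theta-1$. This hyperplane is of statistical interest: it is the hypothesis that the voltage does not drive the recovery variable.

## 5 Summary

For superlinear drifts satisfying (P1–2), the Euler Hessian converges at first order for almost every parameter, but not always for every parameter. The telescoping series $\mathfrak H^0_\theta+\sum_{l\ge1}(\mathfrak H^l_\theta-\mathfrak H^{l-1}_\theta)$ therefore converges absolutely to $\mathfrak H_\theta$ outside a set of codimension at least one, and it can diverge on a hyperplane.

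These results concern the quantities that randomized estimators target. We have not shown that the particle estimator of [3] has finite variance for such models. It also remains open whether the exceptional set always lies in an algebraic hypersurface, and whether the results extend to state-dependent noise.

## Appendix A. Proofs for Proposition 3.1

Fix $K$ and $r$. We suppress $\theta$ in the coefficients.

**Lemma A.1.** *For large $l$, if $\theta\in K$ and $|\xi|^2\le2\Delta^{-\alpha}$, then $|\partial^\beta\tilde x_k|\le C\Delta^{-C}$ for all $k\le N$ and $|\beta|\le r$.*

*Proof.* Put $\eta_k=\sigma\xi_k/\sqrt\Delta$. Then $\tilde x_{k+1}=\tilde x_k+\Delta(a(\tilde x_k)+\eta_k)$ and $\Delta\sum_k|\eta_k|^2\le C\Delta^{-\alpha}$. Let $\mathcal V(x)=1+|u|^{q+1}+|v|^2$. By (P2) and Young's inequality,

$$\langle\nabla\mathcal V,a+\eta\rangle\le-c|u|^{2q}+C(\mathcal V+|\eta|^2),\qquad |a+\eta|^2\le C(|u|^{2q}+\mathcal V+|\eta|^2).$$

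Suppose that $\mathcal V(\tilde x_k)\le M\Delta^{-\alpha}$ for some constant $M$. Then

$$|\tilde u_k|\le C_M\Delta^{-1/q},\qquad \Delta|a(\tilde x_k)|\le C_M,\qquad \Delta|\eta_k|\le C\Delta^{-1/(2q)}.$$

So the Hessian of $\mathcal V$ is at most $C_M\Delta^{-1+1/q}$ on the segment from $\tilde x_k$ to $\tilde x_{k+1}$. The Taylor remainder is thus at most $C_M\Delta^{1+1/q}|a(\tilde x_k)+\eta_k|^2$. For $l\ge l_0(M)$ it can be absorbed, giving

$$\mathcal V(\tilde x_{k+1})+c\Delta|\tilde u_k|^{2q}\le(1+C\Delta)\mathcal V(\tilde x_k)+C\Delta|\eta_k|^2,$$

with $c$ and $C$ independent of $M$. Gronwall's inequality then bounds $\mathcal V(\tilde x_{k+1})$ by $C_0\Delta^{-\alpha}$, with $C_0$ independent of $M$. Taking $M=C_0$ and inducting on $k$, we obtain

$$\max_k\mathcal V(\tilde x_k)+\Delta\sum_{k<N}|\tilde u_k|^{2q}\le C\Delta^{-\alpha}.$$

By Hölder's inequality, $\Delta^2\sum_{k<N}|\tilde u_k|^{2q-2}\le C\Delta^{1-\alpha(q-1)/q}\le C$. By (P2),

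$$|I+\Delta\nabla a(x)|^2\le1+C\Delta+C\Delta^2|u|^{2q-2}.$$

Hence all products of consecutive matrices $I+\Delta\nabla a(\tilde x_k)$ are bounded by $C$. For $\beta\ne0$, the derivative $\partial^\beta\tilde x_k$ solves a linear recursion with these matrices. Its forcing is polynomial in $\xi_k$ and in the derivatives of lower order. Induction on $|\beta|$ finishes the proof. ∎

*Proof of Proposition 3.1.* The process $X_t-\sigma W_t$ solves a random ordinary differential equation, so it is smooth in $\theta$. The vector $\mathbf X_t=(\partial^\beta X_t)_{|\beta|\le r}$ solves an equation $d\mathbf X=\mathbf a(\mathbf X)dt+\boldsymbol\sigma dW$ with constant $\boldsymbol\sigma$. The blocks of $\mathbf a$ are

$$\mathbf a^0=a(x^0),\qquad \mathbf a^\beta=\nabla a(x^0)\,x^\beta+P_\beta\quad(\beta\neq0),$$

where $P_\beta$ is a polynomial in $\theta$ and the blocks of order less than $|\beta|$. The Euler scheme for this equation is $\tilde{\mathbf x}_k=(\partial^\beta\tilde x_k)_{|\beta|\le r}$.

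Let $\Lambda=1+\sup_{t\le n}|W_t|$. Subtract $\boldsymbol\sigma W$ from $\mathbf X$ and apply the one-sided bound in (P2) and Gronwall's inequality, block by block. This shows that the solution is global and that

$$\sup_{\theta\in K,\,t\le n}|\mathbf X_t|\le C\Lambda^C.$$

Thus $p_\theta$ is smooth, and $\partial^\beta p_\theta=\mathbb E[\Phi_\beta(\mathbf X_1,\dots,\mathbf X_n)]$. Here $\Phi_\beta$ is given by the chain rule, and both it and its gradient grow at most polynomially. Likewise, $\partial^\beta p^{l,0}_\theta=\mathbb E[\Phi_\beta(\tilde{\mathbf x}_{1/\Delta},\dots,\tilde{\mathbf x}_{n/\Delta})\chi(\Delta^\alpha|\xi|^2)]$.

Define the accumulated local errors

$$S_k=\sum_{j<k}\int_{j\Delta}^{(j+1)\Delta}\{\mathbf a(\mathbf X_t)-\mathbf a(\mathbf X_{j\Delta})\}\,dt,\qquad S=\max_{k\le N}|S_k|.$$

By Itô's formula, $S_k=\int_0^{k\Delta}(\bar t-t)\,d\mathbf a(\mathbf X_t)$, where $\bar t$ is the first grid point after $t$. The Burkholder–Davis–Gundy inequality gives $\|S\|_b\le C_b\Delta$ for every $b\ge1$. For a small $\eta>0$, let

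$$\Omega_l=\{|\xi|^2\le\Delta^{-\alpha},\ \Lambda\le\Delta^{-\eta},\ S\le\Delta^{1/2}\}.$$

The probability of $\Omega_l^c$ is $O(\Delta^b)$ for every $b$.

Put $e_k=\tilde{\mathbf x}_k-\mathbf X_{k\Delta}$ and $\bar e_k=e_k+S_k$. Then $\bar e_{k+1}=\bar e_k+\Delta\{\mathbf a(\tilde{\mathbf x}_k)-\mathbf a(\mathbf X_{k\Delta})\}$. On $\Omega_l$, as long as $|e_k|\le1$, each block satisfies

$$\bar e^\beta_{k+1}=(I+\Delta A^\beta_k)\bar e^\beta_k+O\Big(\Delta\Lambda^C\Big\{S+\sum_{|\beta'|<|\beta|}|\bar e^{\beta'}_k|\Big\}\Big).$$

Here $A^\beta_k$ is an average of Jacobians of $a$, with $|A^\beta_k|\le C\Lambda^C$. If $\eta$ is small, this norm is at most $C\Delta^{-1/2}$, so $|I+\Delta A_k^\beta|\le1+C\Delta$ by (P2).

Induction on $|\beta|$ now gives $|e_k|\le C\Lambda^CS$, up to and including the first index at which $|e_k|>1$. Since $C\Lambda^CS\le C\Delta^{1/2-C\eta}<1$ for small $\eta$ and large $l$, there is no such index.

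The contribution of $\Omega_l$ to $|\partial^\beta p^{l,0}_\theta-\partial^\beta p_\theta|$ is therefore at most $C\,\mathbb E[\Lambda^CS]\le C\Delta$. By Lemma A.1 and the Cauchy–Schwarz inequality, the contribution of $\Omega_l^c$ is at most $C\Delta^{-C}\mathbb P(\Omega_l^c)^{1/2}\le C\Delta$. ∎

## Appendix B. Proofs for Proposition 3.2

In this appendix, $C$ depends only on $d_\theta$, $\delta$ and $r$. We use two classical facts; see [2, Section 11.5] and [13].

- *Bézout's inequality.* A system of $k$ real polynomial equations of degree at most $\delta$ in $k$ unknowns has at most $\delta^k$ solutions with invertible Jacobian.
- *The Milnor–Thom bound.* The common zero set in $\mathbb R^k$ of polynomials of degree at most $\delta$ has at most $\delta(2\delta-1)^{k-1}$ connected components.

Fix a parameter direction $i$, and write $\partial_i=\partial/\partial\theta^{(i)}$. At a zero of $\Psi$, define $\lambda\in\mathbb R^\nu$ and $V\in\mathbb R^m$ by

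$$D_z\Psi\,D_z\Psi^*\lambda=\partial_i\Psi,\qquad V=-D_z\Psi^*\lambda.\tag{B.1}$$

Then $D_z\Psi\,V+\partial_i\Psi=0$, and $V$ is orthogonal to $\ker D_z\Psi$. Thus $V$ is the normal velocity of $M_\theta$. Let

$$\mathcal B_i=\{\theta\in\mathbb R^{d_\theta}:\ |V(\theta,z)|>1/\varepsilon\ \text{ for some }z\in M_\theta\text{ with }|z|^2<m+1\}.$$

**Lemma B.1.** *The intersection of $\mathcal B_i$ with any affine subspace has at most $C^m$ connected components. Its intersection with any line in direction $i$ has length at most $C^m\varepsilon$.*

*Proof.* The set $\mathcal B_i$ is the projection of the zero set of the following system $\hat\Psi$, in the variables $\theta$ and $\zeta=(z,\lambda,s_1,s_2)$:

$$\Psi=0,\qquad D_z\Psi\,D_z\Psi^*\lambda=\partial_i\Psi,\qquad s_1^2(m+1-|z|^2)=1,\qquad s_2^2(\varepsilon^2|D_z\Psi^*\lambda|^2-1)=1.$$

The degree is at most $2\delta+2$, and $\zeta$ has $m'\le2m+2$ coordinates. The Milnor–Thom bound gives the first claim.

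At each zero, $D_\zeta\hat\Psi$ is block triangular with diagonal blocks of full row rank. So it has full row rank, which we denote by $\nu'$. Fix a line in direction $i$, with coordinate $\tau$. Consider the map

$$(\tau,\zeta,\mu)\longmapsto\zeta+D_\zeta\hat\Psi^*\mu\in\mathbb R^{m'}$$

on the manifold $\{\hat\Psi=0\}\times\mathbb R^{\nu'}$, which has dimension $m'+1$. By Sard's theorem, this map has a regular value $b$. Its preimage $\Gamma$ is a smooth curve, possibly disconnected or empty. It is cut out transversally by $m'+\nu'$ equations of degree at most $2\delta+2$.

If $\tau\in\mathcal B_i$, the fibre of $\hat\Psi$ over $\tau$ is closed and nonempty, so it has a point nearest to $b$. By the Lagrange multiplier rule, that point lifts to $\Gamma$. Hence the projection of $\Gamma$ to the line contains every point of $\mathcal B_i$ on the line.

Along $\Gamma$ we have $D_z\Psi\,\dot z+\dot\tau\,\partial_i\Psi=0$. Thus $\dot z-\dot\tau V$ lies in $\ker D_z\Psi$, and so $|\dot z|\ge|\dot\tau||V|\ge|\dot\tau|/\varepsilon$. The length in question is therefore at most

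$$\int_\Gamma|d\tau|\le\varepsilon\sum_{j=1}^m\int_\Gamma|dz_j|=\varepsilon\sum_{j=1}^m\int_{-\sqrt{m+1}}^{\sqrt{m+1}}\#\big(\Gamma\cap\{z_j=t\}\big)\,dt.$$

Almost every $t$ is a regular value of $z_j$ on $\Gamma$. For such $t$, Bézout's inequality bounds the integrand by $(2\delta+2)^{m'+\nu'+1}\le C^m$. ∎

**Lemma B.2.** *The set $\mathcal B_i\cap Q$ is covered by at most $C^m\varepsilon^{1-d_\theta}$ closed cubes of side $\varepsilon$.*

*Proof.* Consider the closed cubes of the grid $\varepsilon\mathbb Z^{d_\theta}$ that meet $\mathcal B_i\cap Q$. In each, choose a face of least dimension $j$ that meets $\mathcal B_i$, where the cube counts as a face of itself. A face belongs to at most $2^{d_\theta}$ cubes, so it suffices to count the chosen faces.

If $j\ge1$, then $\mathcal B_i$ misses the relative boundary of the face. The relative interior of the face therefore contains a whole component of the intersection of $\mathcal B_i$ with the affine span of the face. There are at most $C\varepsilon^{j-d_\theta}\le C\varepsilon^{1-d_\theta}$ possible spans. By Lemma B.1, each contains at most $C^m$ chosen faces of dimension $j$.

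If $j=0$, the face is a grid point in $\mathcal B_i$. It lies on one of at most $C\varepsilon^{1-d_\theta}$ grid lines in direction $i$. By Lemma B.1, each line meets $\mathcal B_i$ in at most $C^m$ intervals of total length at most $C^m\varepsilon$. These contain at most $2C^m$ grid points. ∎

*Proof of Proposition 3.2.* Write $F(\theta)=\int_{M_\theta}\omega$. We use induction on $r$, for all $\delta$ at once.

For $r=0$, take $B=\emptyset$. By Bézout's inequality, a regular value of a coordinate projection $z_I:M_\theta\to\mathbb R^{m-\nu}$ has at most $\delta^m$ preimages. The area formula gives $\int_{M_\theta\cap[-1,1]^m}|dz_I|\le(2\delta)^m$. There are at most $2^m$ index sets $I$, so $|F|\le(4\delta)^m\|\omega\|_{C^0}$.

Now let $r\ge1$ and fix $i$. The vector field $\partial_i+V$ is tangent to $\{\Psi=0\}$, and $\omega$ has compact support on the fibres, locally uniformly in $\theta$. Cartan's formula and Stokes' theorem give

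$$\partial_iF=\int_{M_\theta}(\partial_i\omega+\iota_Vd_z\omega),\tag{B.2}$$

where $\iota$ denotes contraction. We show that, off the cubes of Lemma B.2, $\varepsilon\,\partial_iF$ is an integral of the same kind as $F$.

Choose $\varrho\ge1$ to bound $|\lambda|$ on the compact set $\{\Psi=0\}\cap(\overline Q\times[-1,1]^m)$. Introduce new coordinates $\lambda'\in\mathbb R^\nu$ and $w\in\mathbb R^m$, and put

$$\Psi'=\big(\Psi,\ \ \varrho\,D_z\Psi\,D_z\Psi^*\lambda'-\partial_i\Psi,\ \ w+\varepsilon\varrho\,D_z\Psi^*\lambda'\big).$$

This is a regular family of degree at most $2\delta$ in dimension at most $3m$. It depends only on $\Psi$, $i$ and $\varepsilon$. By (B.1), its fibre $M'_\theta$ is the graph of $(\lambda',w)=(\lambda/\varrho,\varepsilon V)$ over $M_\theta$, and we orient it accordingly.

Let $U'$ be $U$ with the cubes of Lemma B.2 removed, and set

$$\omega'=\varepsilon\,\partial_i\omega+\sum_{j=1}^mw_j\,\iota_{\partial/\partial z_j}d_z\omega.$$

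If $\theta\in U'$ and $z\in M_\theta\cap[-1,1]^m$, then $|\varepsilon V|\le1$ and $|\lambda/\varrho|\le1$. So $\omega'$ is admissible on $U'$ for the family $\Psi'$. Also $\|\omega'\|_{C^{r-1}}\le Cm^2\|\omega\|_{C^r}$, and (B.2) reads

$$\partial_iF=\varepsilon^{-1}\int_{M'_\theta}\omega'\qquad\text{on }U'.$$

Apply the induction hypothesis to $\Psi'$, with the same $\varepsilon$. Let $B$ consist of the cubes that it supplies and the cubes of Lemma B.2, for all $i\le d_\theta$. This gives the required bound for $1\le|\beta|\le r$. The case $\beta=0$ was treated above. ∎

## Appendix C. Proof of Theorem 2.2

We first show that the final value of $\tilde u$ and the noise control the whole path. For $\theta\in K$ and every $\xi$,

$$\max_{k\le N}|\tilde x_k|\le C\Delta^{-2}(1+|\tilde u_N|+|\xi|).\tag{C.1}$$

Put $\Xi=1+\max_{k\le N}|\tilde u_k|+|\xi|$. By (P2), $|f^u_\theta(u)|\ge c|u|^q-C$. The $u$-component of (2.1) therefore gives

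$$\Delta|\tilde u_k|^q\le C(\Xi+\Delta|\tilde v_k|),\qquad k<N.$$

Inserting this in the $v$-component gives $|\tilde v_{k+1}|\le(1+C\Delta)|\tilde v_k|+C\Xi$. Hence $\max_k|\tilde v_k|\le C\Xi/\Delta$, and so $\Delta|\tilde u_k|^q\le C\Xi$ for $k<N$. It follows that

$$\Xi\le1+|\tilde u_N|+|\xi|+C(\Xi/\Delta)^{1/q}.$$

By Young's inequality, the last term is at most $\Xi/2+C/\Delta$. This proves (C.1).

Since $\sigma_\theta$ is invertible, we may integrate over the path $x=x_{1:N}$ instead of the noise. Let $\xi_\theta(x)$ be the noise that produces $x$, and let $\pi_\theta(x)$ be the density of the Euler path. Then

$$p^{l,1}_\theta=\int\{1-\chi(\Delta^\alpha|\xi_\theta(x)|^2)\}\,\varphi^l_\theta(x)\,\pi_\theta(x)\,dx.$$

The $\theta$-derivatives of $\log\varphi^l_\theta$, $\log\pi_\theta$ and $|\xi_\theta|^2$ at fixed $x$ are bounded by $C\Delta^{-C}(1+\max_k|x_k|)^C$. By hypothesis, $\varphi^l_\theta\le Ce^{-c|u_N|^2}$. Using (C.1), the $\beta$-derivative of the integrand is at most

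$$C\Delta^{-C}(1+|\xi_\theta(x)|)^C\,e^{-c|u_N|^2}\,\pi_\theta(x)\,\mathbb I\{|\xi_\theta(x)|^2\ge\Delta^{-\alpha}\}.$$

For fixed $l$, (C.1) also shows that this is dominated by a Gaussian function of $x$, uniformly in $\theta\in K$. We may therefore differentiate under the integral. By (3.1) and the Cauchy–Schwarz inequality,

$$\sup_{\theta\in K}|\partial^\beta p^{l,1}_\theta|\le Ce^{-c\Delta^{-\alpha}}.$$

Proposition 3.1 completes the proof. ∎

## Appendix D. Proof of Theorem 4.1

We drop the tildes and take $l$ large. Here $N=1/\Delta$. Put $D=3^{N-2}$, $\lambda=\theta_1\Delta$ and $g(v)=\psi(y_1;v,\theta_4)$. Let $J$ and $J_2$ be the first and second derivatives of $v_N$ in $\theta_2$, at $\theta_2=0$. Then

$$\partial_{\theta_2}p^l_\theta=\mathbb E[g'(v_N)J],\qquad \partial^2_{\theta_2}p^l_\theta=\mathbb E[g''(v_N)J^2+g'(v_N)J_2],\tag{D.1}$$

and

$$J=\Delta\sum_{k=0}^{N-1}(1-\Delta)^{N-1-k}u_k.$$

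At $\theta_2=0$, the sequence $(v_k)$ is Gaussian and independent of $W^{(1)}$. Moreover,

$$u_{k+1}=(1+\lambda)u_k-\lambda u_k^3+e_k,\qquad e_k=-\lambda v_k+\sigma_1\sqrt\Delta\,\xi^{(1)}_k.$$

The variable $z=u_1$ is independent of $v_N$ and of $(e_k)_{k\ge1}$. Let $\rho=1+\max_{1\le k<N}|e_k|$. Each $e_k$ is Gaussian with bounded mean and variance, so $\mathbb E[e^{4\rho}]\le CN$ and $\mathbb E[\rho^b]\le N(Cb)^{b/2}$ for $b\ge1$. Set $m_l=\mathbb E[J^2]$.

*Step 1: the size of $m_l$.* As a polynomial in $\xi^{(1)}_0$, the variable $J$ has degree $D$. Its leading coefficient has modulus $\Delta\lambda^{(D-1)/2}(\sigma_1^2\Delta)^{D/2}$. Projecting on the Hermite polynomial of degree $D$ gives

$$m_l\ge\Delta^2\lambda^{D-1}(\sigma_1^2\Delta)^D\,D!\ge D^{9D/10}\ge\exp(3^N),$$

where we used $\log(1/\Delta)=o(\log D)$.

*Step 2: $J$ is asymptotically a function of $z$.* Let $u^\circ_k$ solve the recursion for $u_k$ with $u^\circ_1=z$ and with $e_k=0$ for $k\ge1$. Define

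$$G=\{|z|\ge D^{2/5}\},\qquad J^\circ=\mathbb I_G\,\Delta\sum_{k=1}^{N-1}(1-\Delta)^{N-1-k}u_k^\circ.$$

We claim that

$$\|J-J^\circ\|_2=o(m_l^{1/2}).\tag{D.2}$$

On $G$ we have $|u^\circ_{k+1}|\ge\lambda|u_k^\circ|^3-2|u^\circ_k|\ge4|u^\circ_k|$. So the sum of the absolute values of the terms of $J^\circ$ is at most $2|J^\circ|$.

Put $\delta_k=|u_k/u^\circ_k-1|$ on $G$, so that $\delta_1=0$. Subtracting the two recursions and dividing by $|u^\circ_{k+1}|$ gives

$$\delta_{k+1}\le(1+\Delta)\{(1+\delta_k)^3-1\}+\frac{2\rho}{\lambda D^{6/5}}.$$

By Bernoulli's inequality,

$$\log(1+\delta_{k+1})\le3(1+\Delta)\log(1+\delta_k)+\frac{2\rho}{\lambda D^{6/5}}.$$

Hence $\log(1+\delta_k)\le C\rho/(\lambda D^{1/5})\le\rho D^{-1/10}$ for $k\le N-1$. On $G$, therefore,

$$|J-J^\circ|\le2|J^\circ|\big(e^{\rho D^{-1/10}}-1\big)+C.$$

The factor in parentheses is independent of $J^\circ$, and its $L^2$ norm is at most $C\sqrt N\,D^{-1/10}$. Thus $\|(J-J^\circ)\mathbb I_G\|_2\le o(1)\|J^\circ\|_2+C$.

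To treat $G^c$, note that $w_k=\max(|u_k|,\rho^{1/3})$ satisfies $w_{k+1}\le4w_k^3$ for $k\ge1$. So $|J|\le\{C\max(D^{2/5},\rho^{1/3})\}^D$ on $G^c$, and

$$\|J\,\mathbb I_{G^c}\|_2\le(CD)^{2D/5}+\sqrt N\,(CD)^{D/6}=o(m_l^{1/2}).$$

These two estimates and the triangle inequality prove (D.2).

*Step 3: the remaining terms.* Since $\mathbb P(G)\to0$, the Cauchy–Schwarz inequality and (D.2) give $\mathbb E|J|=o(m_l^{1/2})$.

Let $M=1+\max_k|\xi_k|$, and allow $\theta_2$ to be complex with $|\theta_2|\le1$. The quantities $w'_k=\max(|u_k|,|v_k|,M)$ satisfy $w'_1\le CM$ and $w'_{k+1}\le C(w'_k)^3$. The last step for $v$ is linear, so $|v_N|\le(CM)^D$. By Cauchy's estimate,

$$\mathbb E|J_2|\le CN(CD)^{D/2}=o(m_l).$$

*Step 4: conclusion.* The functions $g'$ and $g''$ are bounded, and $J^\circ$ is independent of $v_N$. By (D.1), (D.2) and Step 3,

$$(\partial_{\theta_2}p^l_\theta)^2=o(m_l),\qquad \partial^2_{\theta_2}p^l_\theta=\{\mathbb E[g''(v_N)]+o(1)\}\,m_l.$$

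The Gaussian law of $v_N$ converges to that of the Ornstein–Uhlenbeck process at time $1$. Hence

$$p^l_\theta\to\psi(y_1;\mu,\varsigma^2),\qquad \mathbb E[g''(v_N)]\to\psi(y_1;\mu,\varsigma^2)\Big(\frac{(y_1-\mu)^2}{\varsigma^4}-\frac1{\varsigma^2}\Big).$$

Substituting in $\mathfrak H^{l,(22)}_\theta=(\partial_{\theta_2}p^l_\theta/p^l_\theta)^2-\partial^2_{\theta_2}p^l_\theta/p^l_\theta$ proves the theorem. ∎
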